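# State Compression of Markov Processes from Sublinear Trajectories: A Sharp Computational Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract**

Estimating a low-rank Markov chain on $p$ states takes at least order $p$ transitions. We show that its compressed dynamics can be learned efficiently from far fewer. Each state carries an observed label, and the target is the stationary law of $T$ consecutive labels. Suppose the chain has rank $r$, or is lumpable into $r$ unknown blocks on which the label is constant. Then a polynomial-time spectral method learns this law from $p^{2/3}$ transitions, up to factors polynomial in $r$, $T$, $\log p$, the number of labels, the mixing time and the inverse accuracy. No condition on singular values is needed. If the model holds up to an error $\eta$ below a fixed inverse polynomial in these parameters, $p^{2/3}+\eta p$ transitions suffice, up to the same factors. Assuming that learning parity with noise is hard, no polynomial-time estimator of the label probabilities can improve either term by a power of $p$.

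## 1 Introduction

A Markov model is compressed because it has too many states to work with. Often it also has too many states to observe, and a recorded trajectory misses almost all of them. The statistical theory of state compression says little about this regime. Zhang and Wang [24] showed that a rank-$r$ transition matrix on $p$ states can be estimated from about $rp$ transitions, for rapidly mixing chains with a nearly uniform stationary distribution, and that this many are necessary. A method that first estimates the chain and then reduces it therefore needs more observations than there are states.

The purpose of a reduced model, however, is usually to describe a few quantities of interest. We represent these by a label attached to each state. If the chain is low-rank or lumpable, the label process has a description whose size does not involve $p$. With unlimited computation it can be learned from a number of transitions that does not involve $p$ either. In polynomial time, learning it from the labels alone is as hard as learning parity with noise [14, 19].

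The observer also sees the identities of the states. These add no parameters to the target, but they might make it easier to compute. How long must the trajectory be before they do? Does the answer change when the low-rank structure is only approximate? This paper answers both questions at the level of the exponent of $p$, under the standard hardness assumption for noisy parities.

### 1.1 Motivating Examples

- *Traffic networks.* The states are fine locations and the label is a fare zone or a congestion level. One wants to forecast labels from a set of trips that covers a small part of the network.

- *Reinforcement learning.* Under a fixed policy, the states are raw observations and the label is a discrete reward. A lumpable partition that respects the reward is a bisimulation. The label law determines the distribution of every finite-horizon return.

- *Click streams.* The states are pages and the label records an event such as a search or a purchase. Many pages never occur in a given log, and few occur twice.

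### 1.2 Related Work

Following [24], low-rank chains have been estimated by likelihood methods [25], soft aggregations have been recovered under anchor conditions [7], and clustering thresholds have been found for block Markov chains [21]. These guarantees need at least order $p$ transitions. Without labels a linear cost can be unavoidable: Huang et al. [12] prove this for detecting a two-state hidden Markov model with $p$ output symbols. When the transition matrix is known, exact reduction relative to an output is an algebraic problem [10, 15].

Spectral methods learn hidden Markov models under conditions on singular values [11]. The general case contains noisy parities [14, 19], and our hard instances start from the parity automaton used there. Kakade et al. [13] introduced conditional queries to avoid this barrier. Liu and Moitra [18] then learned every low-rank sequence distribution in polynomial time from such queries, which is the closest algorithmic result to ours. Their learner chooses histories and requests many continuations of each. A short passive trajectory offers only accidental repetitions of states, and the informative repetitions can be a vanishing fraction of the total.

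Our method borrows three ideas. It enlarges a set of tests when the current model fails, as in Angluin's algorithm [1]. It estimates second moments of conditional means from pairs of samples, as in [16]. It fits coefficients along a whole word and bounds the growth of the test set by a determinant, as Golowich, Liu and Shetty [9] do with logit queries. The sharp exponent comes from using the pairs only through a Gram matrix, under unknown and very uneven weights.

The quantities $p^{2/3}$ and $\eta p$ are familiar from closeness testing [2, 5, 23] and tolerant testing [4, 22], where they are information-theoretic limits. We take from that literature the ideas of hiding rare collisions among frequent ones and of matching moments. Here they produce computational limits for a problem that is statistically easy.

### 1.3 Scope of This Paper

In this summary we omit factors polynomial in the rank, the horizon, the number of labels, the mixing time, the inverse accuracy and $\log p$. Let $\mu_{\max}$ be the largest stationary probability.

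1. For low-rank chains, and for lumpable chains whose blocks respect the labels, we learn the label law in polynomial time from $p^{2/3}\wedge p\sqrt{\mu_{\max}}$ transitions. A sufficiently small model error $\eta$ costs at most $\eta p$ further transitions (Theorem 1).

2. From the same data we obtain an $r$-dimensional representation of the states and a linear decoder for their futures, accurate on average under the stationary distribution (Theorem 2).

3. Assuming the hardness of noisy parities, we prove matching lower bounds for polynomial-time estimators whose output probabilities can be evaluated (Theorems 3 and 4). If $\mu_{\max}\le p^{-\alpha}$ and $\eta\le p^{-\beta}$, with $0\le\alpha<1$ and $0<\beta\le\infty$, the optimal exponent of $p$ is
$$
\min\{2/3,\ 1-\alpha/2\}\quad\text{if }\alpha+\beta>1,\qquad \max\{2/3,\ 1-\beta\}\quad\text{if }\alpha+\beta<1 .
$$

The omitted polynomial factors are large, and we have not tried to optimize them.

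**Outline** Section 2 presents the estimator and its guarantees. Section 3 gives the lower bounds and the optimal exponent. The proofs are in Section 4, and the technical lemmas follow the references.

**Notation and Preliminaries** We write $[m]=\{1,\dots,m\}$, $a\wedge b=\min\{a,b\}$, $a\vee b=\max\{a,b\}$ and $a_+=a\vee0$. The symbol $\|\cdot\|$ denotes the Euclidean or spectral norm. The Frobenius and nuclear norms are $\|\cdot\|_F$ and $\|\cdot\|_*$, and $\mathrm{TV}$ is half the $\ell_1$ distance. The letter $C$ denotes constants that may differ between occurrences.

The chain is irreducible and aperiodic, and its state space is a subset of $[p]$, with $p\ge3$. It has transition matrix $\mathbf P$ and stationary distribution $\mu$, and we put $\mu(h)=\sum_x\mu_xh(x)$. Its $1/4$-mixing time is at most $\tau$, so after $j\tau$ steps it is within $2^{-j}$ of $\mu$ in total variation [17]. State $x$ has label $\ell(x)\in[m]$, with $m\ge2$. We observe $(X_t,\ell(X_t))$ for $0\le t\le n$, from an arbitrary initial state. Running time counts arithmetic operations, with an eigendecomposition charged a cubic number of them.

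## 2 Estimation of the Compressed Dynamics

### 2.1 Compressible Markov Chains

For a word $w\in[m]^t$, let
$$
q_w(x)=\mathbb P\big((\ell(X_1),\dots,\ell(X_t))=w\mid X_0=x\big),\qquad Q_t(w)=\mu(q_w).
$$
Our target is $Q_T$. With $\mathbf A_o=\mathbf P\,\mathrm{diag}(1_{\{\ell=o\}})$, we have $q_\emptyset=1$, $q_{ow}=\mathbf A_oq_w$ and $\sum_o\mathbf A_o=\mathbf P$.

**Definition 1.** The *observable rank* of a transition matrix is the dimension of the span of all the functions $q_w$. The chain is *$(r,\eta)$-compressible* if some transition matrix $\mathbf P'$ on the same labeled states has observable rank at most $r$ and satisfies
$$
\sum_x\mu_x\|\mathbf P_{x\cdot}-\mathbf P'_{x\cdot}\|_1\le\eta. \tag{1}
$$

This covers both finite-state models of [24].

- *Low-rank chains.* Every $q_w$ lies in the column space of $\mathbf P$. So the observable rank is at most $\mathrm{rank}(\mathbf P)$, whatever the labels.

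- *Lumpable chains.* Suppose the states are partitioned into $r$ blocks, and the probability of moving to each block depends only on the current block [15]. Throughout the paper we also require the label to be constant on blocks. Then every $q_w$ is constant on blocks, so the observable rank is at most $r$. The matrix $\mathbf P$ may have full rank.

### 2.2 A Spectral Method Based on Repeated Visits

Given $p,r,m,T,\tau$ and an accuracy $0<\varepsilon\le1/2$, set
$$
u=\left\lceil\frac{10\,rmT\log p}{\varepsilon}\right\rceil,\qquad \kappa=u^{-2},\qquad\lambda=u^{-9},\qquad\theta=u^{-30}.
$$
A *window* consists of a state and the next $T+1$ labels. Skipping $\tau\lceil2\log_2n\rceil$ steps before each window, we extract
$$
n_0=\left\lfloor\frac{n}{T+1+\tau\lceil2\log_2n\rceil}\right\rfloor
$$
windows. A *batch* is a $\mathrm{Poisson}(N)$ number of unused windows, where $N=n_0/(2u^4)$. The procedure fails if the windows run out.

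A *test* of length $s$ is a randomized function $g:[m]^s\to[-1,1]$. It is applied to the first $s$ labels of a window, with fresh randomness each time. Its *mean* is the function of the state given by
$$
\bar g=\sum_{w\in[m]^s}\mathbb E[g(w)]\,q_w .
$$
For a label $o$, define the test $og$ by $(og)(o'w)=1_{\{o'=o\}}g(w)$. Its mean is $\mathbf A_o\bar g$.

We construct distributions $\hat Q_0,\dots,\hat Q_T$ by adding labels on the left. They satisfy $\hat Q_0(\emptyset)=1$ and
$$
\sum_o\hat Q_s(ow)=\hat Q_{s-1}(w),\qquad \hat Q_s(ow)\ge\kappa\,\hat Q_{s-1}(w).
$$
For a word $w=o_t\cdots o_1$, write
$$
w_s=o_s\cdots o_1,\qquad \omega_s=\hat Q_{s-1}(w_{s-1})/\hat Q_s(w_s)\in[1,1/\kappa].
$$

Stage $t$, for $t=0,\dots,T$, takes $\hat Q_0,\dots,\hat Q_t$ as given. It maintains a list $\mathcal D_s$ of tests of length $s$ for each $0\le s\le t$. Initially $\mathcal D_0=\{1\}$ and the other lists are empty. The stage performs $u^3$ rounds of Steps 1–3, followed by Steps 4 and 5.

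1. **Spectral embedding.** Let $\mathbf g$ be the vector of all tests $g$ and $og$, for $g\in\mathcal D_s$, $s\le t$ and $o\in[m]$, each with its own coordinate. Take a new batch. Among the windows that start at the same state, form disjoint pairs in order of appearance. Compute
$$
\hat{\mathbf G}=\frac1{N_*}\sum_{\text{pairs }(F,F')}\frac{\mathbf g(F)\mathbf g(F')^\top+\mathbf g(F')\mathbf g(F)^\top}{2},\qquad N_*=\frac N4\Big(1\wedge\frac{N\theta}{p}\Big). \tag{2}
$$
Keep the positive parts of the $r$ largest eigenvalues, and factor the resulting matrix as $\mathbf V^\top\mathbf V$, where $\mathbf V$ has $r$ rows. Let $\mathbf B_s$ and $\mathbf B_{s,o}$ consist of the columns of $\mathbf V$ indexed by $\mathcal D_s$ and $o\mathcal D_s$.

2. **Regression along a word.** For $w\in[m]^t$, put $c_0=1$ and
$$
J(w)^2=\min_{c_1,\dots,c_t}\sum_{s=1}^t\Big(\|\mathbf B_sc_s-\omega_s\mathbf B_{s-1,o_s}c_{s-1}\|^2+\lambda^2\|c_s\|^2\Big). \tag{3}
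$$
From now on $c_s$ denotes the minimizer and $e_s=\mathbf B_sc_s-\omega_s\mathbf B_{s-1,o_s}c_{s-1}$ the residual. This regression is solved only for the words at which it is needed.

3. **New tests.** For $1\le s\le t$, stack $\mathbf B_s,\mathbf B_{s,1},\dots,\mathbf B_{s,m}$ vertically into $\mathbf C_s$, and put $\mathbf S_s=\mathbf C_s\mathbf C_s^\top+\lambda^2\mathbf I$. Define $Y_s(w)\in\mathbb R^{r(m+1)}$ by blocks numbered $0,\dots,m$. Block $0$ is $e_s/J$. If $s<t$, block $o_{s+1}$ is $-\omega_{s+1}e_{s+1}/J$. All other blocks are zero, and $Y_s=0$ if $J=0$. Let
$$
Z_s(w)=\frac{\kappa}{2\lambda}\,\mathbf S_s^{1/2}\,Y_s(w). \tag{4}
$$
For each coordinate $i$, append to $\mathcal D_s$ the following test: given $w'\in[m]^s$, draw $w\sim\hat Q_t$ conditionally on $w_s=w'$, and return $Z_{s,i}(w)$.

4. **Compression.** Choose one of the $u^3$ rounds uniformly at random, and use the lists and matrices from its Steps 1 and 2. Let the rows of $\mathbf O$ be an orthonormal basis of the row space of $\mathbf B_t$, padded with zero rows to number $r$. Call $w$ *accepted* if $J(w)\le u^4\lambda$. Define
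$$
\zeta=\mathbf O\,(g)_{g\in\mathcal D_t},\qquad b(w)=\mathbf O\,c_t(w)\,1_{\{w\text{ accepted}\}} .
$$

5. **Extension.** If $t<T$, take a new batch and compute $\hat y_o=N^{-1}\sum_F(o\zeta)(F)$ for each label $o$. Let $\hat\pi(o\mid w)$ be the distribution proportional to $\langle b(w),\hat y_o\rangle_+$, or the uniform one if these numbers all vanish. Set
$$
\hat Q_{t+1}(ow)=\hat Q_t(w)\big\{(1-m\kappa)\hat\pi(o\mid w)+\kappa\big\}.
$$

**Remark 1.** When $J(w)$ is small, the coefficients in (3) express $q_w/\hat Q_t(w)$ through the means of known tests. When $J$ is large on average, the residuals themselves define tests whose means are poorly represented by the current lists. The second alternative increases a determinant, so it can occur in only a few rounds.

### 2.3 Upper Bounds

**Theorem 1 (Upper Bound).** *Suppose the chain is $(r,\eta)$-compressible and*
$$
n_0\ge u^{75}\big(p^{2/3}\wedge p\sqrt{\mu_{\max}}\big),\qquad \eta\Big\{\Big(1+\frac p{n_0}\Big)\wedge p\mu_{\max}\Big\}\le u^{-75}. \tag{5}
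$$
*Then, with probability at least $1-\varepsilon$,*
$$
\|\hat Q_T-Q_T\|_1\le\varepsilon .
$$
*The procedure runs in time $n\,\mathrm{poly}(u)$. Evaluating $\hat Q_T$ at a word, or sampling from it, takes time $\mathrm{poly}(u)$.*

The procedure does not need to know $\mu_{\max}$ or $\eta$. The second condition in (5) holds whenever $\eta\le u^{-75}/2$ and $n_0\ge2u^{75}\eta p$.

The last stage also compresses the state space. Take $\zeta$ and $b$ from stage $T$, and let $z(x)=\bar\zeta(x)\in\mathbb R^r$ be the expected value of $\zeta$ on a continuation from $x$.

**Theorem 2 (Compression of the State Space).** *We always have $\|\zeta\|\le u^3$ and $\|b(w)\|\le u^4$. Under the assumptions of Theorem 1, and on the same event,*
$$
\sum_x\mu_x\sum_{w\in[m]^T}\big|q_w(x)-\hat Q_T(w)\langle b(w),z(x)\rangle\big|\le\varepsilon .
$$

**Remark 2.** What is learned is the statistic $\zeta$, since a table of $z$ over all states cannot be filled in from a sublinear trajectory. For any given state, $z(x)$ can then be estimated by averaging $\zeta$ over $\mathrm{poly}(u)$ continuations.

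In an exactly lumpable chain, $z$ is constant on blocks. Suppose two blocks each have stationary mass at least $\mu_*$, and their $T$-step label laws are at $\ell_1$ distance $\Delta$. By Theorem 2 and the triangle inequality, their values of $z$ are at least $u^{-4}(\Delta-\varepsilon/\mu_*)$ apart. This separation does not involve the singular values of $\mathbf P$, which govern the lumpable recovery bounds of [24].

## 3 Optimal Trajectory Length for Polynomial-Time Estimators

### 3.1 Lower Bounds

We use the standard assumption on learning parity with noise; see [3]. Our reductions use the estimator as a black box, and the assumption is understood in the same model of computation as the estimator.

**Assumption 1.** A noisy parity sample with secret $\xi\in\mathbb F_2^k$ is a pair $(a,\langle\xi,a\rangle+e)$, where $a$ is uniform and $e$ is an independent $\mathrm{Bernoulli}(1/4)$ bit. No randomized $\mathrm{poly}(k)$-time algorithm recovers every $\xi$ from independent samples with probability at least $2/3$ for all large $k$.

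An estimator is *efficient* if it runs in time polynomial in $p,n,r,m,T,\tau,1/\varepsilon$ and returns a procedure that evaluates $\hat Q(w)$ within such a time bound. It *succeeds* on a class if $\|\hat Q-Q_T\|_1\le\varepsilon$ with probability at least $1-\varepsilon$, for every chain in the class and every initial state.

Both lower bounds use the parameters
$$
p=k^A,\quad r=6k+3,\quad m=3,\quad T=k+2,\quad\tau=11(k+1),\quad\varepsilon=10^{-4}k^{-2}. \tag{6}
$$
Here $A$ is any sufficiently large integer, depending only on the constants fixed in the theorem.

**Theorem 3 (Lower Bound for Exact Models).** *Fix $0\le\alpha<1$ and $0<c<1/2$. Consider the chains with parameters (6) that have rank at most $r$, are lumpable into at most $r$ blocks, and satisfy $\mu_{\max}\le p^{-\alpha}$. Under Assumption 1, no efficient estimator succeeds on this class for all large $k$ with*
$$
n=\big\lfloor p^{\min\{2/3,\,1-\alpha/2\}-c}\big\rfloor .
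$$

**Theorem 4 (Lower Bound for Approximate Models).** *Fix $\alpha\ge0$ and $\beta>0$ with $\alpha+\beta<1$, and fix $0<c<1-\beta$. Consider the chains with parameters (6) that satisfy $\mu_{\max}\le p^{-\alpha}$ and satisfy (1) with $\eta=p^{-\beta}$, for some $\mathbf P'$ that is lumpable into at most $r$ blocks. Under Assumption 1, no efficient estimator succeeds on this class for all large $k$ with*
$$
n=\big\lfloor p^{1-\beta-c}\big\rfloor .
$$

**Remark 3.** The two constructions work differently. In Theorem 3, informative repetitions occur but are hidden in the fluctuations of uninformative ones. In Theorem 4, they can be too numerous to hide. We add a small mass of states that replay stored paths. These are chosen so that their repetitions cancel the informative ones exactly, up to any fixed number of interacting paths.

### 3.2 The Optimal Exponent

Fix $0\le\alpha<1$ and $0<\beta\le\infty$, with the convention $p^{-\infty}=0$. Call $e\ge0$ *achievable* if, for some constant $C$, an efficient estimator succeeds on all $(r,p^{-\beta})$-compressible chains with $\mu_{\max}\le p^{-\alpha}$ whenever
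$$
n\ge p^e\,(rmT\tau\log p/\varepsilon)^C .
$$
Let $e^*(\alpha,\beta)$ be the infimum of the achievable exponents.

**Corollary 1.** *Under Assumption 1,*
$$
e^*(\alpha,\beta)=\begin{cases}\min\{2/3,\ 1-\alpha/2\},&\alpha+\beta>1,\\[2pt] \max\{2/3,\ 1-\beta\},&\alpha+\beta<1.\end{cases}
$$
*The same formula holds if $\mathbf P'$ is required to be lumpable into at most $r$ blocks. For $\beta=\infty$, it also holds for the chains of rank at most $r$.*

The exponent is thus $2/3$ for exact models with arbitrary stationary distributions, and it approaches $1/2$ as $\alpha\to1$. For $\alpha>2/3$ it jumps from $1-\alpha/2$ to $\alpha$ as $\beta$ decreases through $1-\alpha$. We do not determine its value on that line. We also do not claim that the term $\eta p$ is necessary when $\mathbf P'$ itself must have rank $r$.

**Remark 4 (The threshold is computational).** The law $Q_T$ is within $T\eta$ in $\ell_1$ of a law of the form $v^\top\mathbf M_{o_T}\cdots\mathbf M_{o_1}v'$ with $r\times r$ matrices. The sets on which one such law exceeds another have VC dimension $O(mr^2\log(T+1))$, by [8]. So the minimum distance estimator [6, Chapter 6] has expected $\ell_1$ error
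$$
O\Big(T\eta+\sqrt{mr^2\log(T+1)/n_0}\Big),
$$
with no dependence on $p$.

## 4 Proofs of Main Results

### 4.1 Proof of Theorems 1 and 2

We use repeatedly that $u\ge40\,rT\log p$ and $u\ge20\,rmT$. Put $\delta=u^{-12}$.

**Preliminaries.** Given the preceding windows, the first state of a window is within $n^{-2}$ of $\mu$ in total variation. At a cost of $1/n$ in probability, we may therefore treat the windows as independent and stationary. There are at most $(T+1)(u^3+1)\le u^4$ batches. By Chebyshev's inequality, their total size exceeds $n_0$ with probability at most $2/n_0$. So, at a total cost of at most $1/u$, we may assume an unlimited supply of independent stationary windows.

The dimension $d$ of $\mathbf g$ satisfies, even after the last round,
$$
d\le(m+1)\{1+Tu^3r(m+1)\}\le u^5 .
$$
The normal equations of (3) are
$$
\mathbf B_s^\top e_s-\omega_{s+1}\mathbf B_{s,o_{s+1}}^\top e_{s+1}=-\lambda^2c_s,\qquad1\le s\le t, \tag{7}
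$$
where the second term is absent for $s=t$. Hence $\|\mathbf C_s^\top Y_s\|\le\lambda$. We also have $\|Y_s\|\le1/\kappa$. Thus $\|Z_s\|^2\le(\kappa^2+1)/4\le1$, and Step 3 produces valid tests. It follows that $\|\zeta\|\le\sqrt d\le u^3$. The acceptance rule gives $\|b(w)\|\le u^4$.

The weights $\omega_1,\dots,\omega_t$ of a word are computed in order, with one regression each. Sampling from $\hat Q_t$ given a suffix is done in the same way. These regressions use stored matrices and never call earlier tests. So each test is evaluated in time $\mathrm{poly}(u)$, which proves the claims on running time.

**Step 1: Accuracy of the embedding.** Primes denote objects defined from $\mathbf P'$ in place of $\mathbf P$. Let $\rho$ be the weights of Lemma 1, which are the same in all rounds, and put
$$
\mathbf G=\sum_x\rho_x\,\bar{\mathbf g}(x)\bar{\mathbf g}(x)^\top,\qquad \mathbf G'=\sum_x\rho_x\,\bar{\mathbf g}'(x)\bar{\mathbf g}'(x)^\top .
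$$
The tests of a round depend only on earlier batches. By (5), $N\ge u^{70}(p^{2/3}\wedge p\sqrt{\mu_{\max}})$. Lemma 1 then shows that, given the past, $\hat{\mathbf G}$ has mean $\mathbf G$ and entries of variance at most $u^{-69}$. By Chebyshev's inequality and a union bound,
$$
\|\hat{\mathbf G}-\mathbf G\|_F\le u^{-26}\quad\text{in every round}, \tag{8}
$$
except with probability $u^4\cdot u^{10}\cdot u^{-69}\cdot u^{52}\le1/u$. We assume (8) from now on.

Let $\Delta(x)$ be the $\ell_1$ distance between the laws of $T+1$ steps from $x$ under $\mathbf P$ and under $\mathbf P'$. Replace the transitions one at a time, starting with the last. Since $\mu$ is stationary for $\mathbf P$, this gives $\mu(\Delta)\le(T+1)\eta$. Every test satisfies $|\bar g-\bar g'|\le\Delta$. Lemma 1 and (5) yield
$$
\|\mathbf G-\mathbf G'\|_F\le2d\sum_x\rho_x\Delta(x)\le2u^5\cdot4u^{30}\cdot2u^4\cdot(T+1)u^{-75}\le u^{-26}.
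$$
The matrix $\mathbf G'$ is positive semidefinite of rank at most $r$. By Weyl's inequality, truncation changes $\hat{\mathbf G}$ by at most $2u^{-26}$ in spectral norm. Therefore
$$
\|\mathbf V^\top\mathbf V-\mathbf G\|\le3u^{-26},\qquad\|\mathbf V^\top\mathbf V-\mathbf G'\|_*\le8ru^{-26}\le\delta^2. \tag{9}
$$
We have $\rho_x\ge\mu_x$ outside a set of stationary mass at most $\theta$. Hence
$$
\sum_x\mu_x\,\bar{\mathbf g}(x)\bar{\mathbf g}(x)^\top\preceq\mathbf G+\theta d\,\mathbf I\preceq\mathbf V^\top\mathbf V+\delta^2\mathbf I=:\mathbf H. \tag{10}
$$

**Step 2: In most rounds, most words are accepted.** For $t=0$ we have $J=0$, so fix a stage $t\ge1$. Let $\mathcal V$ be the span of the functions $q'_w$. It is invariant under every $\mathbf A'_o$. Choose a linear isometry $\iota$ from $\mathcal V\subseteq L^2(\rho)$ into $\mathbb R^r$, and define
$$
\Psi h=(\iota h,\ \iota\mathbf A'_1h,\ \dots,\ \iota\mathbf A'_mh).
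$$
In a given round, let $\mathbf C_s^*$ have columns $\Psi\bar g'$ for $g\in\mathcal D_s$, and put $\mathbf S_s^*=\mathbf C_s^*\mathbf C_s^{*\top}+\lambda^2\mathbf I$. Let $\mathbf N_s$ have columns $\Psi\bar g'$ for the tests appended to $\mathcal D_s$ in that round. Both $\mathbf C_s^*$ and $\mathbf N_s$ have rank at most $r$.

Call the round *productive* if $\|(\mathbf S_s^*)^{-1/2}\mathbf N_s\|>1$ for some $s$. The round replaces $\mathbf S_s^*$ by $\mathbf S_s^*+\mathbf N_s\mathbf N_s^\top$. So no determinant decreases, and a productive round at least doubles one of them. Since $\sum_x\rho_x\le4p/\theta$, at all times
$$
1\le\det(\mathbf S_s^*/\lambda^2)\le\big(1+\|\mathbf C_s^*\|_F^2/\lambda^2\big)^r\le(1+4pu^{53})^r .
$$
There are thus at most $Tr\log_2(1+4pu^{53})\le u^2$ productive rounds. The round chosen by the procedure is productive with probability at most $1/u$.

Consider a round that is not productive. By (9) and Lemma 2, we may compose $\iota$ with an orthogonal map so that $\mathbf V$ is within $\delta$, in Frobenius norm, of the matrix with columns $\iota\bar g'$. This does not affect productivity. Then $\|\mathbf C_s-\mathbf C_s^*\|\le\delta\le\lambda$, so $\mathbf S_s^*\preceq3\mathbf S_s$. Consequently
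$$
|\mathrm{tr}(\mathbf S_s^{-1/2}\mathbf N_s)|\le r\,\|\mathbf S_s^{-1/2}\mathbf N_s\|\le\sqrt3\,r. \tag{11}
$$

Take the inner product of (7) with $c_s$ and sum over $s$. This gives
$$
J^2=-\omega_1\langle e_1,\mathbf B_{0,o_1}\rangle .
$$
Next let $\phi_s=q'_{w_s}/\hat Q_s(w_s)$. Since $\phi_{s+1}=\omega_{s+1}\mathbf A'_{o_{s+1}}\phi_s$, the following sum telescopes:
$$
J\sum_{s=1}^t\langle Y_s,\Psi\phi_s\rangle=\langle e_1,\iota\phi_1\rangle=\omega_1\langle e_1,\iota\mathbf A'_{o_1}1\rangle .
$$
Add the last two identities and use $\|e_1\|\le J$. We obtain
$$
J(w)\le\frac\delta\kappa-\sum_{s=1}^t\langle Y_s,\Psi\phi_s\rangle, \tag{12}
$$
which also holds when $J=0$.

Now draw $w\sim\hat Q_t$. The $\mathbf P'$-mean of the $i$th new test of length $s$ is
$$
\sum_{w'\in[m]^s}\mathbb E[Z_{s,i}(w)\mid w_s=w']\,q'_{w'}=\mathbb E[Z_{s,i}(w)\,\phi_s].
$$
In other words, $\mathbf N_s=\mathbb E[(\Psi\phi_s)Z_s^\top]$. By (4),
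$$
\mathbb E\langle Y_s,\Psi\phi_s\rangle=\frac{2\lambda}\kappa\,\mathrm{tr}(\mathbf S_s^{-1/2}\mathbf N_s).
$$
Together with (11) and (12), this gives $\mathbb EJ\le5Tr\lambda/\kappa\le u^3\lambda$. By Markov's inequality,
$$
\hat Q_t(w\text{ is not accepted})\le1/u. \tag{13}
$$

**Step 3: Accepted words are represented accurately.** This step uses the true matrix $\mathbf P$. Define $\Lambda(x)=\|\mathbf H^{-1/2}\bar{\mathbf g}(x)\|$. By (10), $\mu(\Lambda)\le\sqrt d$. For every $f\in\mathbb R^d$, the Cauchy–Schwarz inequality gives
$$
|\langle f,\bar{\mathbf g}(x)\rangle|\le(\|\mathbf Vf\|+\delta\|f\|)\,\Lambda(x). \tag{14}
$$

Fix an accepted word and put $h_s=\sum_{g\in\mathcal D_s}c_{s,g}\,\bar g$, so that $h_0=1$. Then
$$
h_s-\omega_s\mathbf A_{o_s}h_{s-1}=\langle f_s,\bar{\mathbf g}\rangle,
$$
where $f_s$ equals $c_s$ on $\mathcal D_s$, equals $-\omega_sc_{s-1}$ on $o_s\mathcal D_{s-1}$, and vanishes elsewhere. We have $\|\mathbf Vf_s\|=\|e_s\|\le u^4\lambda$ and $\|f_s\|\le2u^4/\kappa$. So (14) gives $|\langle f_s,\bar{\mathbf g}\rangle|\le2u^4\lambda\Lambda$.

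The matrices $\mathbf A_o$ are nonnegative. Telescoping therefore yields the pointwise bound
$$
|\hat Q_t(w)h_t-q_w|\le2u^4\lambda\sum_{s=1}^t\hat Q_s(w_s)\,\mathbf A_{o_t}\cdots\mathbf A_{o_{s+1}}\Lambda .
$$
Integrate against $\mu$ and sum over accepted words, extending the sum on the right to all words. The $s$th term becomes $\mu(\mathbf P^{t-s}\Lambda)=\mu(\Lambda)$. The total is thus at most $2Tu^4\lambda\sqrt d$.

Let $z=\bar\zeta$ at this stage. The vector $(\mathbf I-\mathbf O^\top\mathbf O)c_t$ lies in the kernel of $\mathbf B_t$ and has norm at most $u^4$. By (14), $|h_t-\langle b(w),z\rangle|\le\delta u^4\Lambda$. Altogether,
$$
\sum_{w\text{ accepted}}\mu\big(|q_w-\hat Q_t(w)\langle b(w),z\rangle|\big)\le3Tu^4\lambda\sqrt d\le1/u. \tag{15}
$$

**Step 4: Errors add across stages.** The vector $\hat y_o$ has mean $y_o=\mu(\mathbf A_oz)$, and $\sum_o\mathbb E\|\hat y_o-y_o\|^2\le d/N$. By Markov's inequality, $\sum_o\|\hat y_o-y_o\|\le u^{-5}$ at all stages, except with probability $1/u$. Put
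$$
E(w)=\sum_o\big|Q_{t+1}(ow)-\hat Q_t(w)\langle b(w),\hat y_o\rangle_+\big|.
$$
We have $Q_{t+1}(ow)=\mu(\mathbf A_oq_w)$, and $\sum_o|\mu(\mathbf A_oh)|\le\mu(|h|)$ for every $h$. So (15) implies
$$
\sum_{w\text{ accepted}}E(w)\le2/u .
$$

Let $\pi(o\mid w)=Q_{t+1}(ow)/Q_t(w)$, defined arbitrarily if $Q_t(w)=0$. This is a distribution on labels, by stationarity. For nonzero nonnegative vectors, the triangle inequality gives
$$
\left\|\frac v{\|v\|_1}-\frac{v'}{\|v'\|_1}\right\|_1\le\frac{2\|v-v'\|_1}{\|v\|_1}.
$$
Hence $Q_t(w)\,\mathrm{TV}(\hat\pi,\pi)\le E(w)$. This remains true when $\hat\pi$ is uniform by default, since then $E(w)=Q_t(w)$. For each $w$,
$$
\sum_o\big(\hat Q_t(w)\hat\pi(o\mid w)-Q_{t+1}(ow)\big)_+\le\big(\hat Q_t(w)-Q_t(w)\big)_++\big(\hat Q_t(w)\wedge Q_t(w)\big)\mathrm{TV}(\hat\pi,\pi).
$$
Bound the last term by $E(w)$ on accepted words and by $\hat Q_t(w)$ on the others. Using (13), and allowing $m\kappa\le1/u$ for the smoothing, we get
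$$
\mathrm{TV}(\hat Q_{t+1},Q_{t+1})\le\mathrm{TV}(\hat Q_t,Q_t)+4/u .
$$
Thus $\|\hat Q_T-Q_T\|_1\le8T/u\le\varepsilon$.

At stage $T$, the words that are not accepted have $Q_T$-probability at most $(1+4T)/u$. Adding (15) bounds the sum in Theorem 2 by $(2+4T)/u\le\varepsilon$. All the failure probabilities add up to at most $(T+3)/u\le\varepsilon$. □

### 4.2 Proof of Theorem 3

**A common framework.** In both lower bounds the labels are $0$, $1$ and $\#$. The states labeled $\#$ form the *idle pool*. From an idle state, the chain moves to a uniform idle state with probability $1-1/k$, and otherwise begins a *run*. A run passes through layers $1,\dots,k+1$, emitting bits $(a_1,\dots,a_k,y)$, and then returns to a uniform idle state.

We start at a uniform idle state, and we name the states by a uniformly random injection into $[p]$. The data can then be generated from the labels and from the pattern of which visits share a state. By Lemma 3, a successful estimator reveals the secret encoded in the runs. It therefore suffices to simulate the data from noisy parity samples, in polynomial time and within total variation $o(1)$.

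**The chain.** Let $L=\lfloor p/(10k)\rfloor$, $H=\lceil p^{\alpha\vee(2/3)}\rceil$ and $N=2n$. For large $A$ and $k$,
$$
N\le H\le L,\qquad k^2N\sqrt H/L\le Ck^3p^{-c}=o(1). \tag{16}
$$
The idle pool has $H$ states. Layer $k+1$ has one pool of $H$ states for each value of $y$. For each layer $i\le k$ and each bit $a$, there is a *group* of three pools labeled $a$: one *blank* pool of $H$ states, and two *memory* pools of $L$ states indexed by $\sigma\in\mathbb F_2$. Whenever the chain enters a pool, it picks a uniform state in it.

A run carries a register, starting from $\sigma_0=0$. At layer $i\le k$ it draws a uniform bit $a_i$ and enters the group $(i,a_i)$.

- With probability $1-1/k$, it enters the memory pool $\sigma_i=\sigma_{i-1}+\xi_ia_i$.
- With probability $1/k$, it enters the blank pool. Then $\sigma_i$ is a fresh uniform bit, drawn on leaving.

The final bit $y$ is $\sigma_k$ plus $\mathrm{Bernoulli}(1/4)$ noise. We delete the two unreachable pools of layer $1$.

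There are at most $6k+3$ pools and at most $p$ states. States in the same pool have identical rows. So the chain has rank at most $r$ and is lumpable into its pools. Also $\mu_{\max}\le1/H\le p^{-\alpha}$. A run avoids all blank pools with probability $(1-1/k)^k\ge1/4$, so its label law satisfies (20) in Lemma 3.

**The simulation.** Generate a $\mathrm{Poisson}(N)$ number of runs. With probability $1-o(1)$ there are at least $n$ of them, which is enough for $n$ transitions. In the *ideal* experiment, every visit to a memory pool is recorded as a new state, and nothing else changes.

The ideal experiment can be simulated without knowing $\xi$. For each run, take a noisy parity sample $(a,y)$ and choose the blank layers independently. If there is a blank layer, replace $y$ by a uniform bit. Draw the blank, final and idle states uniformly from their pools, and use new states for all other visits.

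**Comparison of the experiments.** Condition on the number of runs, all the labels and all the registers. The blank indicators are then independent across layers and runs. So the patterns of shared states are independent across the $2k$ groups, in both experiments. The total variation distance is at most the sum, over groups, of the expected conditional distances.

Fix a group $(i,a)$. Give each visit the *type* $(\sigma_{i-1},\sigma_i)$. The *profile* of a state is the vector of its numbers of visits of the four types. Let $\Phi$ list the number of states with each nonzero profile.

In both experiments, the conditional law of the pattern depends only on the types, and it is invariant under permutations of visits of the same type. The vector $\Phi$ determines the type counts and the orbit of the pattern under these permutations. Hence the expected conditional distance equals the distance between the two unconditional laws of $\Phi$.

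By Poisson splitting, the visit counts of the different states and types in the group are independent Poisson variables. Thus $\Phi$ is the sum of a blank contribution $\Phi^{\mathrm b}$ and an independent memory contribution.

All visits to the memory pool $\sigma$ have the same type. Let $N_\sigma\le N$ be their expected number, and disregard the pool if $N_\sigma=0$. The expected number of blank visits of that type is at least $N_\sigma/(2k)$. Each blank state expects at most $N/H\le1$ visits in all.

Consider the two profiles consisting of exactly one or exactly two visits, all of that type. For a blank state, each is no more likely than the empty profile, and each has probability at least
$$
\frac1{2\mathrm e}\Big(\frac{N_\sigma}{2kH}\Big)^2 .
$$
By Lemma 4, shifting either of these two coordinates of $\Phi^{\mathrm b}$ by one changes its law by at most $Ck\sqrt H/N_\sigma$.

Couple the experiments by using the same visits. The probability that some memory state in the group is visited at least three times is at most $N^3/L^2$. Otherwise, the two vectors $\Phi$ differ by three unit shifts for each memory state visited twice. The expected number of such states in pool $\sigma$ is at most $N_\sigma^2/(2L)$. The group therefore contributes at most
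$$
\frac{N^3}{L^2}+\sum_\sigma\frac{3N_\sigma^2}{2L}\cdot\frac{Ck\sqrt H}{N_\sigma}\le\Big(\frac{N\sqrt H}L\Big)^2+\frac{CkN\sqrt H}L .
$$
By (16), the sum over all groups is $o(1)$.

Run the estimator on the simulated data and decode by Lemma 3. This recovers $\xi$ with probability at least $0.99-o(1)$, in time polynomial in $p=k^A$, which contradicts Assumption 1. □

### 4.3 Proof of Theorem 4

We keep the common framework of Section 4.2, now with $\lfloor p/4\rfloor$ idle states. Put $K=\lceil2/c\rceil\ge2$. In this proof, constants may depend on $K$.

**Modules and diagrams.** The non-idle states are divided into disjoint *modules*. Each module is a layered Markov chain with a positive *intensity*. A run selects a module with probability proportional to its intensity and stays in that module.

Suppose each module receives an independent Poisson number of runs, with mean equal to its intensity. After a uniform shuffle, these are independent runs of the chain, and their number is Poisson.

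The *diagram* of an ordered list of $j$ runs records, at each layer, the partition of $[j]$ according to shared states, together with the label of each class. Let $\chi(D)$ be the number of layers of a diagram $D$ at which some state is shared. The *outcome* of a module is the diagram of its runs. The data can be generated from the collection of nonempty outcomes alone: shuffle the runs, insert the idle periods, and name the states.

**Genuine modules.** Let $C_K\ge1$ be the constant of Lemma 5, and set
$$
B=k\lceil C_KK^2(2K)^K\rceil,\qquad M=\frac p{20kB},\qquad \nu_0=\frac{2n}M,\qquad\nu_1=kp^\beta\nu_0 .
$$
For large $A$ and $k$, we have $\nu_0\le\nu_1\le Ck^3p^{-c}\le p^{-c/2}$.

A *genuine* module is the layered chain of Section 4.2 with no blank pools, and with $B$ states in every reachable pool. Its runs emit noisy parity samples. We include a $\mathrm{Poisson}(M)$ number of genuine modules, each of intensity $\nu_0$.

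Let $\gamma_j$ be the law of the diagram of $j$ independent runs in one genuine module. The genuine outcomes with $j$ runs form a Poisson process with mean measure $M_j\gamma_j$, where
$$
M_j=Me^{-\nu_0}\nu_0^j/j! .
$$
We will cancel this contribution for $2\le j\le K$.

First we dominate $\gamma_j$ by a law $\pi_j$ that does not depend on $\xi$. Under $\pi_j$ the layers are independent. At each layer, with probability $1-1/k$ the $j$ runs have distinct states and independent uniform labels. Otherwise the labeled partition is uniform among the at most $(2K)^K$ possibilities.

Under $\gamma_j$, condition on the earlier layers. A given labeled partition with a shared state has probability at most $K^2/B$. One with no shared state has probability at most $2^{-j}$ in layers $1,\dots,k$, and at most $1$ in the last layer. Multiplying over the layers and using $(1-1/k)^{k+1}\ge1/8$, we obtain
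$$
C_K^{\chi(D)}\gamma_j(D)\le2^{K+3}\pi_j(D). \tag{17}
$$

**Decoy modules.** For each diagram $D$ with $2\le j\le K$ runs, Lemma 5 provides a module $\mathcal M(D,\vartheta)$ indexed by a random vector $\vartheta$, and a signed weight $W(D,\vartheta)$. Put
$$
R=2^{K+3}C_KM(\nu_0/\nu_1)^2 .
$$
We include the modules $\mathcal M(D,\vartheta)$, called *decoys*, according to an independent Poisson process with mean measure
$$
\big\{R\,\pi_j(D)-M_j\gamma_j(D)W(D,\vartheta)\big\}\,\mathbb P(\vartheta),\qquad2\le j\le K. \tag{18}
$$
By (17) and the bound on $W$ in Lemma 5, the expression in braces lies between $0$ and $2R\pi_j(D)$. So this defines a random Markov chain.

**The chain belongs to the class.** The statements in this paragraph and the next hold with probability $1-o(1)$, for large $A$. The number of genuine modules lies between $3M/4$ and $2M$. They therefore contain at most $p/2$ states and have total intensity at least $3n/2$. The decoys have at most $CkR=o(p)$ states in expectation. Their expected total intensity is at most $CR\nu_1\le Cn/(kp^\beta)$. By Markov's inequality, the chain has at most $p$ states, and the probability $f$ that a run selects a decoy is at most $p^{-\beta}/4$. Moreover,
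$$
\mu_{\max}\le\frac Cp\vee\frac{C\nu_1}n\le Ck^3p^{\beta-1}\le p^{-\alpha}.
$$

To define $\mathbf P'$, let the idle states select only genuine modules. The blocks are the idle pool and the unions of corresponding pools across genuine modules. Place each decoy state in a block with the same label, and give it the row of a genuine state in that block. Then $\mathbf P'$ is lumpable into at most $4k+3$ blocks. The left side of (1) is at most $4f\le p^{-\beta}$. Finally, the label law of a run is within $2f\le\varepsilon$ in $\ell_1$ of the noisy parity law, so Lemma 3 applies.

**Cancellation.** Given the number of times each edge is used, all ordered lists of $j$ runs in a genuine module with those counts are equally likely. This is the Markov property: the probability of a list is the product of its transition probabilities. Hence $\gamma_j$ is invariant under the rethreading kernel $\mathcal R$ of Lemma 5:
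$$
\sum_D\gamma_j(D)\,\mathcal R(D,\cdot)=\gamma_j. \tag{19}
$$

The outcomes of all modules form a Poisson process. Restrict it to diagrams with between $1$ and $K$ runs. By Lemma 5 and (19), the signed term in (18) contributes exactly $-\sum_{j=2}^KM_j\gamma_j$ to its mean measure. The genuine modules contribute $\sum_{j=1}^KM_j\gamma_j$. What remains is $M_1\gamma_1$, plus the outcomes of decoys drawn with mean measure $R\pi_j(D)\mathbb P(\vartheta)$.

This can be simulated without knowing $\xi$. Take a $\mathrm{Poisson}(M_1)$ number of noisy parity samples, and treat each as an outcome with a single run. For each $2\le j\le K$, draw a $\mathrm{Poisson}(R)$ number of diagrams from $\pi_j$, build their modules with random $\vartheta$, and generate their outcomes.

The real and simulated processes have the same law on outcomes with between $1$ and $K$ runs. In either experiment, the expected number of outcomes with more than $K$ runs is at most
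$$
Cp\,\nu_1^{K+1}\le Cp^{1-c(K+1)/2}=o(1).
$$
There are at least $n$ runs with probability $1-o(1)$. So the simulated data are within $o(1)$ in total variation of a trajectory of the random chain. As in Section 4.2, a successful efficient estimator would contradict Assumption 1. □

### 4.4 Proof of Corollary 1

For the upper bound, let $e$ be the claimed exponent and take $n_0\ge2u^{75}p^e$. This costs $p^e$ transitions times an allowed polynomial factor, and it gives the first condition in (5).

If $\alpha+\beta>1$, the second condition holds when $p^{1-\alpha-\beta}\le u^{-75}$. If $\alpha+\beta<1$, it holds when $p^{-\beta}\le u^{-75}/2$. When the relevant inequality fails, $p$ is bounded by a fixed power of $u$. In that case we apply Theorem 1 with $r=p$ and $\eta=0$, which is always valid and again costs an allowed polynomial factor.

For the lower bound, use the parameters (6). For any fixed $C$ and $c>0$, we have $(rmT\tau\log p/\varepsilon)^C\le p^c$ for large $A$ and $k$. Theorem 3 therefore gives $e^*\ge\min\{2/3,1-\alpha/2\}$ for every $\beta$. Theorem 4 gives $e^*\ge1-\beta$ when $\alpha+\beta<1$. In that case the larger of the two bounds is $\max\{2/3,1-\beta\}$, because $\alpha>2/3$ forces $1-\beta>2/3$. The hard chains belong to the subclasses named in the corollary. □

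## 5 Technical Lemmas

The first lemma describes what the repeated visits estimate.

**Lemma 1 (Gram Matrix from Repeated Visits).** *Fix the tests, and compute (2) from a $\mathrm{Poisson}(N)$ number of independent stationary windows. Then*
$$
\mathbb E\hat{\mathbf G}=\sum_x\rho_x\,\bar{\mathbf g}(x)\bar{\mathbf g}(x)^\top,
$$
*for positive weights $\rho_x$ that do not depend on the tests. They satisfy*
$$
\rho_x\ge\mu_x\ \text{ if }\mu_x\ge\frac\theta p,\qquad\quad \rho_x\le\frac{4\mu_x}\theta\Big\{\Big(1+\frac pN\Big)\wedge p\mu_{\max}\Big\}\ \text{ for all }x .
$$
*Each entry of $\hat{\mathbf G}$ has variance at most*
$$
\frac{16}N+\frac{16}{\theta^2}\Big(\frac{p^2}{N^3}\wedge\frac{p^2\mu_{\max}}{N^2}\Big).
$$

**Proof of Lemma 1.** The numbers $U_x$ of windows starting at $x$ are independent Poisson variables with means $y_x=N\mu_x$. The two windows of a pair are independent given their first state. So the formula for the mean holds with $\rho_x=\mathbb E\lfloor U_x/2\rfloor/N_*$.

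We have $\mathbb E\lfloor U_x/2\rfloor=h(y_x)/4$, where $h(y)=2y-1+e^{-2y}$. The ratio $h(y)/y$ increases, the ratio $h(y)/y^2$ decreases, and $h(1)>1$. Hence $\mathbb E\lfloor U_x/2\rfloor\ge(y_x\wedge y_x^2)/4$, which gives the lower bound on $\rho_x$.

Both the mean and the variance of $\lfloor U_x/2\rfloor$ are at most $y_x\wedge y_x^2$. Indeed, $U\mapsto\lfloor U/2\rfloor$ is $1$-Lipschitz, is at most $U$, and has square at most $U(U-1)$. Therefore
$$
\rho_x/\mu_x\le4\,(1\wedge N\mu_{\max})\Big(1\vee\frac p{N\theta}\Big).
$$
The stated upper bound follows, using $p\mu_{\max}\ge1$.

The contribution of state $x$ to an entry of $N_*\hat{\mathbf G}$ is a sum of $\lfloor U_x/2\rfloor$ independent copies of a variable $V\in[-1,1]$. Its variance is
$$
\mathbb E\lfloor U_x/2\rfloor\,\mathrm{Var}(V)+\mathrm{Var}(\lfloor U_x/2\rfloor)\,(\mathbb EV)^2\le y_x\wedge y_x^2 .
$$
Different states contribute independently, and $\sum_x(y_x\wedge y_x^2)\le N\wedge N^2\mu_{\max}$. Dividing by $N_*^2$ completes the proof. □

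The next lemma is standard. It compares two factorizations without any gap between singular values.

**Lemma 2.** *For $\mathbf X,\mathbf Y\in\mathbb R^{r\times d}$, there is an orthogonal matrix $\mathbf U$ such that*
$$
\|\mathbf X-\mathbf U\mathbf Y\|_F^2\le\|\mathbf X^\top\mathbf X-\mathbf Y^\top\mathbf Y\|_* .
$$

**Proof of Lemma 2.** The minimum of the left side over $\mathbf U$ is $\|\mathbf X\|_F^2+\|\mathbf Y\|_F^2-2\|\mathbf X\mathbf Y^\top\|_*$. Let $\mathbf E=(\mathbf X^\top\mathbf X)^{1/2}$ and $\mathbf F=(\mathbf Y^\top\mathbf Y)^{1/2}$. By polar decomposition, $\|\mathbf X\mathbf Y^\top\|_*=\|\mathbf E\mathbf F\|_*\ge\mathrm{tr}(\mathbf E\mathbf F)$. So the minimum is at most $\|\mathbf E-\mathbf F\|_F^2$. The Powers–Størmer inequality [20] states that $\|\mathbf E-\mathbf F\|_F^2\le\|\mathbf E^2-\mathbf F^2\|_*$ for positive semidefinite matrices. □

The remaining lemmas serve the lower bounds.

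**Lemma 3 (Mixing and Decoding).** *Let $k\ge2$. A chain in the common framework of Section 4.2 has mixing time at most $11(k+1)$. Take $T$ and $\varepsilon$ from (6). Suppose the label law of a run is within $\varepsilon$ in $\ell_1$ of a law $\Pi$ such that*
$$
\Pi(a,\langle\xi,a\rangle)-\Pi(a,1+\langle\xi,a\rangle)\ge2^{-k}/8\quad\text{for all }a\in\mathbb F_2^k. \tag{20}
$$
*If $\|\hat Q-Q_T\|_1\le\varepsilon$, then $\xi$ can be recovered with probability at least $0.99$ from $4k$ evaluations of $\hat Q$.*

**Proof of Lemma 3.** From any state, the law after $k+1$ steps dominates $(1-1/k)^{k+1}\ge1/8$ times the uniform law on the idle pool. Since $(7/8)^{11}<1/4$, the mixing bound follows by coupling.

An idle period has mean length $k$, and a run has length $k+1$. So $(2k+1)Q_T(\#,a,y)$ is the label law of a run. Let $\hat y(a)$ maximize $\hat Q(\#,a,y)$ over $y\in\{0,1\}$.

Each $a$ with $\hat y(a)\ne\langle\xi,a\rangle$ contributes at least $2^{-k}/8$ to the $\ell_1$ distance between $(2k+1)\hat Q(\#,\cdot)$ and $\Pi$. That distance is at most $(2k+2)\varepsilon$. Hence the fraction of such $a$ is at most $24k\varepsilon$.

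Estimate $\xi_i$ by $\hat y(a)+\hat y(a')$, where $a$ is uniform and $a'$ differs from it only in coordinate $i$. All $k$ estimates are correct except with probability at most $48k^2\varepsilon<0.01$. □

**Lemma 4 (Shifting a Multinomial Vector).** *Take $H$ independent draws from a countable set with probabilities $\pi_0,\pi_1,\dots$, and let $\Phi$ list the counts of all values other than $0$. If $i\ne0$ and $0<\pi_i\le\pi_0$, then adding one to coordinate $i$ changes the law of $\Phi$ by at most $C/\sqrt{H\pi_i}$ in total variation.*

**Proof of Lemma 4.** Condition on the other coordinates of $\Phi$. Then $\Phi_i$ is binomial with $H'$ trials and success probability $\pi=\pi_i/(\pi_0+\pi_i)\le1/2$, where $H'\sim\mathrm{Binomial}(H,\pi_0+\pi_i)$. By unimodality, the distance between a binomial law and its unit shift equals its largest atom. This is at most $C/\sqrt{(H'+1)\pi}$. Now apply Jensen's inequality with $\mathbb E(H'+1)^{-1}\le\{H(\pi_0+\pi_i)\}^{-1}$. □

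For the last lemma, associate a layered graph with a diagram $D$ of $j$ runs. Its vertices are the labeled classes of $D$, together with a source placed before layer $1$. Its edges are those traversed by the runs, and $n_e$ is the number of runs that use edge $e$. The *rethreading* $\mathcal R(D,\cdot)$ is the law of the diagram of a uniformly chosen ordered list of $j$ paths in this graph with the same edge counts $(n_e)$.

**Lemma 5 (Isolating a Diagram).** *For every $K\ge2$ there is a constant $C_K\ge1$ with the following property. Let $0<\nu_1\le1/(K+1)$, and let $D$ be a diagram with $2\le j\le K$ runs. There are a random vector $\vartheta$, modules $\mathcal M(D,\vartheta)$ and real weights $W(D,\vartheta)$ such that:*

1. *each module has at most $K(k+1)$ states and intensity at most $(K+1)\nu_1$, and it can be drawn and run in polynomial time;*

2. *$|W(D,\vartheta)|\le\nu_1^{-j}\,C_K^{1+\chi(D)}$;*

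3. *for every diagram $D'$ with between $1$ and $K$ runs,*
$$
\mathbb E_\vartheta\big[W(D,\vartheta)\,\mathbb P\big(\mathcal M(D,\vartheta)\text{ has outcome }D'\big)\big]=\mathcal R(D,D').
$$

**Proof of Lemma 5.** Call an edge a *branch edge* if its tail has at least two outgoing edges. Branch edges leave only the source and the layers with a shared state. So there are at most $K(1+\chi(D))$ of them. A path is determined by its branch edges. By conservation of flow, the number of paths in a list and its counts on branch edges determine all its edge counts.

Let $\vartheta_0$, and $\vartheta_e$ for each branch edge $e$, be independent and uniform on $[K+1]$. The states of $\mathcal M(D,\vartheta)$ are the vertices of the graph other than the source, and its intensity is $\nu=\vartheta_0\nu_1$. A path has probability $\prod_e\vartheta_e/\mathcal Z$, where the product runs over its branch edges and $\mathcal Z$ is the normalizing constant. This path law is a Markov chain, and its transition probabilities are computed by backward recursion over the layers. This proves part 1.

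The Vandermonde matrix is invertible. So there are functions $\psi_0,\dots,\psi_K$ on $[K+1]$, depending only on $K$, with
$$
\mathbb E\big[\psi_i(\vartheta_0)\,\vartheta_0^{\,i'}\big]=1_{\{i=i'\}},\qquad0\le i,i'\le K .
$$
Let $S\ge1$ be the number of ordered lists of $j$ paths with edge counts $(n_e)$. Define
$$
W(D,\vartheta)=\frac{j!\,e^{\nu}\,\mathcal Z^j}{S\,\nu_1^j}\ \psi_j(\vartheta_0)\prod_e\psi_{n_e}(\vartheta_e),
$$
where the product runs over all branch edges. We have $\nu\le1$ and
$$
\mathcal Z\le\prod_e(1+\vartheta_e)\le(K+2)^{K(1+\chi(D))},
$$
which gives part 2.

Consider an ordered list of $j'\le K$ paths with counts $(n'_e)$. The module produces exactly this list with probability
$$
e^{-\nu}\,\frac{\nu^{j'}}{j'!}\,\mathcal Z^{-j'}\prod_e\vartheta_e^{\,n'_e}.
$$
Multiply by $W$ and average over $\vartheta_0$. The result vanishes unless $j'=j$, in which case the powers of $\mathcal Z$ cancel. Averaging over the variables $\vartheta_e$ then gives $1/S$ if $n'_e=n_e$ on every branch edge, and zero otherwise. Summing over the lists with diagram $D'$ proves part 3. □
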